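\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}

\title{Tight Variance Bounds over $f$-Divergence Neighborhoods:\\
A Proof by One Separating Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust optimization requires the worst-case value of an
objective over a set of probability measures. Birrell showed that the worst case
of an expected value plus a variance, over an $f$-divergence neighborhood, is
the value of a convex minimization problem in three real variables. We give a
short proof of this theorem under its original hypotheses. The proof consists of
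Young's inequality, one separation of a point from a convex set in $\R^4$, and
monotone convergence. It uses no minimax theorem and does not assume the duality
formula for expected values, which follows as a special case. The same argument
removes the smoothness and growth conditions from Birrell's more general theorem
on convex functions of finitely many moments.
\end{abstract}

\section{Introduction}

A decision under uncertainty is commonly modeled by minimizing a functional
$H[P,x]$ over a decision variable $x$, where the probability measure $P$
describes the randomness. If $P$ is known only approximately, distributionally
robust optimization (DRO) guards against every model in an ambiguity set
$\mathcal{U}$:
\begin{flalign}
\text{\bf (DRO)}&\hspace{4cm}
\min_{x\in\mathcal{X}}\sup_{Q\in\mathcal{U}}H[Q,x]\,.&
\end{flalign}
For computation one wants to replace the supremum over measures by a finite
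dimensional problem. When $H$ is an expected value and $\mathcal U$ is an
$f$-divergence neighborhood of $P$, this is achieved by the formula
\begin{align}\label{eq:mean}
\sup_{Q:D_f(Q,P)\leq\eta}E_Q[\psi]
=\inf_{\lambda>0,\,\beta\in\R}
\left\{\beta+\eta\lambda+\lambda E_P[f^*((\psi-\beta)/\lambda)]\right\},
\end{align}
versions of which appear in \cite{AhmadiJavid,BenTal,Shapiro,DuchiNamkoong};
see \cite{KSW} for a survey. Adding a variance penalty gives a problem whose
objective is no longer linear in $Q$:
\begin{flalign}
\text{\bf (VP-DRO)}&\hspace{2.4cm}
\min_{x\in\mathcal{X}}\sup_{Q:D_f(Q,P)\leq\eta}
\{E_Q[\rho_x]+\Var_Q[\phi_x]\}\,.&
\end{flalign}
Birrell \cite{Birrell} proved, for possibly unbounded $\rho$ and $\phi$ on an
arbitrary measurable space, that
\begin{align}\label{eq:main}
&\sup_{Q:D_f(Q,P)\leq\eta}\{E_Q[\rho]+\Var_Q[\phi]\}\\
&\quad=\inf_{\lambda>0,\,\beta\in\R,\,\nu\in\R}
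\left\{\nu^2/4+\beta+\eta\lambda
+\lambda E_P[f^*((\rho+\phi^2-\nu\phi-\beta)/\lambda)]\right\}.\notag
\end{align}
The purpose of this paper is to give a simpler proof of \eqref{eq:main}. The
precise statement is Theorem~\ref{thm:main}, and Section~\ref{sec:proof}
contains the proof.

The proof in \cite{Birrell} takes \eqref{eq:mean} as known. It splits the
problem along the level sets of $Q\mapsto E_Q[\phi]$ by a Slater-type lemma with
three cases, applies Sion's minimax theorem \cite{Sion} on a large cube, and
then removes the cube by growth estimates.

The shortest alternative we know how to assemble from the literature has two
stages. The first is to write $\Var_Q[\phi]=\min_c E_Q[(\phi-c)^2]$, confine $c$
to a compact interval, and exchange $\min_c$ with $\sup_Q$ by a minimax theorem.
For $\rho=0$ and uniformly bounded second moments this is the variance envelope
theorem, which goes back to Walley \cite[Appendix~G]{Walley} and is deduced from
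Sion's theorem in \cite[Theorem~2.3]{LiYuZheng}. The same method is used for
optimized certainty equivalents in \cite{BDT}; see also \cite{KSW}. The second
stage is to apply \eqref{eq:mean} for each $c$. This route is described formally
in \cite[Section~1.1]{Birrell} and underlies the mean-variance reformulations in
\cite{Hu}. It is brief when both theorems are quoted. A complete account,
however, includes a uniform bound on the means, a treatment of infinite values,
the minimax theorem, and a proof of \eqref{eq:mean}. The usual proof of
\eqref{eq:mean} in turn combines Lagrange duality with a theorem on
interchanging supremum and integral \cite{Shapiro}, and leaves the value
$\lambda=0$ to be dealt with.

Our proof omits the first stage altogether and makes the second elementary. It
is a direct proof of \eqref{eq:mean} in which the variance costs one additional
coordinate. Beyond basic facts about integrals and convex functions of one
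variable, the only result we quote is that a point can be separated from a
convex subset of $\R^d$ that does not contain it.

The tools are classical, and our contribution is the way they are combined.
Obtaining multipliers by separation in the space of constraint values is the
textbook approach to convex duality \cite[Chapter~8]{Luenberger}, and giving a
moment its own variable is the usual way to derive Fenchel duality from it.
Csisz\'ar and Mat\'u\v{s} \cite{CsiszarMatus} and Breuer and Csisz\'ar
\cite{BreuerCsiszar} study divergence problems through finite dimensional value
functions of the moments. The value function viewpoint is also the basis of the
short proof of Wasserstein DRO duality by Zhang, Yang and Gao \cite{ZYG}, and of
the work of Chen and Roth \cite{ChenRoth}, which covers expected values over
$f$-divergence neighborhoods.

\subsection{A Formal Argument}

The following calculation is only motivation, but the proof follows it closely.
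Put $\psi=\rho+\phi^2$ and $q=dQ/dP$, and treat the mean of $\phi$ as a separate
variable $z$. The left side of \eqref{eq:main} asks us to maximize the concave
function $E_P[q\psi]-z^2$ subject to
\begin{align}\label{eq:constraints}
E_P[f(q)]\leq\eta\,,\qquad E_P[q]=1\,,\qquad E_P[q\phi]=z\,.
\end{align}
With multipliers $\lambda,\beta,\nu$ for these constraints, the Lagrangian is
\begin{align}
(\nu z-z^2)+\beta+\eta\lambda+E_P[q(\psi-\nu\phi-\beta)-\lambda f(q)]\,.
\end{align}
Maximizing over $z$ gives $\nu^2/4$, and maximizing over $q$ pointwise gives the
term containing $f^*$.

A proof must supply the multipliers, justify the pointwise maximization, and
ensure that $\lambda>0$. For the first two tasks we let $q$ range over simple
functions only. Every integral is then finite as soon as the worst-case value
is, constant functions provide the constraint qualification, and monotone
convergence recovers $f^*$. For the third we subtract $\varepsilon E_P[f(q)]$
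from the objective. This adds $\varepsilon$ to $\lambda$ and costs only
$\varepsilon\eta$ in the final bound.

\subsection{Background on \texorpdfstring{$f$}{f}-Divergences}

We keep the notation of \cite{Birrell}. Let $(\Omega,\mathcal{M})$ be a
measurable space and $\mathcal{P}(\Omega)$ its set of probability measures.
Positive and negative parts are written $h^\pm$. Given
$0\leq a<1<b\leq\infty$, a function $f:(a,b)\to\R$ belongs to
$\mathcal{F}_1(a,b)$ if it is convex and $f(1)=0$. We extend it to $\R$ by its
one-sided limits at finite endpoints and by $+\infty$ outside $[a,b]$. The
associated divergence is
\begin{align}
D_f(Q,P)=E_P[f(dQ/dP)]\quad\text{if }Q\ll P\,,\qquad
D_f(Q,P)=\infty\quad\text{otherwise.}
\end{align}
The expectation exists because $f$ has an affine minorant. We have $D_f(P,P)=0$
and, by Jensen's inequality, $D_f(Q,P)\geq0$.

The Legendre transform of $f$ is
\begin{align}\label{eq:fstar}
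f^*(y)=\sup_{t\in\R}\{ty-f(t)\}
=\sup_{t\in(a,b)\cap\mathbb{Q}}\{ty-f(t)\}\,.
\end{align}
The two suprema agree because $f$ is continuous on $(a,b)$ and its endpoint
values are limits. The definition gives Young's inequality
$ty\leq f(t)+f^*(y)$, and the case $t=1$ reads $f^*(y)\geq y$.

\section{Tight Variance Bounds}

The result to be proved is Theorem~1 of \cite{Birrell}, with the same hypotheses
and conclusions.

\begin{theorem}[Birrell]\label{thm:main}
Suppose:
\begin{enumerate}[label=\roman*.]
\item $f\in\mathcal{F}_1(a,b)$, where $a\geq0$.
\item $P\in\mathcal{P}(\Omega)$.
\item $\phi:\Omega\to\R$ lies in $L^1(P)$, and
$E_P[[f^*(\pm c_\pm\phi-\nu_\pm)]^+]<\infty$ for some $c_+,c_->0$ and
$\nu_+,\nu_-\in\R$.
\item $\rho:\Omega\to\R$ is measurable, and $E_Q[\rho^-]<\infty$ whenever
$D_f(Q,P)<\infty$.
\end{enumerate}
Then $\phi\in L^1(Q)$ whenever $D_f(Q,P)<\infty$, and \eqref{eq:main} holds for
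every $\eta>0$. Moreover,
\begin{align}
(\lambda,\beta,\nu)\mapsto\nu^2/4+\beta+\eta\lambda
+\lambda E_P[f^*((\rho+\phi^2-\nu\phi-\beta)/\lambda)]
\end{align}
is a well-defined convex function from $(0,\infty)\times\R\times\R$ to
$(-\infty,\infty]$.
\end{theorem}

\begin{remark}
No second moment is assumed, and the two sides of \eqref{eq:main} may both be
$+\infty$.
\end{remark}

\subsection{Tight Variance Bounds: A Relative Entropy Example}

An example shows why the proof has to allow an error $\varepsilon$. For
$f(t)=t\log t$ we have $f^*(y)=e^{y-1}$. As in \cite[Section~2.1]{Birrell},
minimizing over $\beta$ reduces the objective on the right side of
\eqref{eq:main} to
\begin{align}\label{eq:KL}
\nu^2/4+\eta\lambda
+\lambda\log E_P\big[e^{(\rho+\phi^2-\nu\phi)/\lambda}\big]\,.
\end{align}
Let $\rho=0$ and let $\phi$ take the values $\pm1$ with equal $P$-probability.
The worst-case variance is $1$, while \eqref{eq:KL} equals
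$1+\nu^2/4+\eta\lambda+\lambda\log\cosh(\nu/\lambda)>1$. The infimum is
approached with $\nu=0$ and $\lambda\searrow0$, but it is not attained.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $f\in\mathcal{F}_1(a,b)$ with $a\geq0$, and
$P\in\mathcal{P}(\Omega)$. We begin with two standard lemmas, one for each
inequality in \eqref{eq:main}. The first is Young's inequality in integrated
form.

\begin{lemma}\label{lem:young}
Let $h:\Omega\to\R$ be measurable with $E_P[f^*(h)^+]<\infty$, and let
$D_f(Q,P)<\infty$. Then $E_Q[h^+]<\infty$ and
$E_Q[h]\leq D_f(Q,P)+E_P[f^*(h)]$.
\end{lemma}

\begin{proof}
With $q=dQ/dP$ we have $qh\leq f(q)+f^*(h)$. The positive part of the right side
is $P$-integrable, so both claims follow by integration.
\end{proof}

Let $\mathcal{S}$ be the convex set of measurable functions $q:\Omega\to(a,b)$
that take finitely many values. We do not require $E_P[q]=1$. The second lemma
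is an elementary form of the interchange of supremum and integral
(compare \cite[Theorem~14.60]{RockafellarWets}).

\begin{lemma}\label{lem:simple}
If $h:\Omega\to\R$ lies in $L^1(P)$, then
$\sup_{q\in\mathcal{S}}E_P[qh-f(q)]=E_P[f^*(h)]$.
\end{lemma}

\begin{proof}
Young's inequality gives ``$\leq$''. List the rationals in $(a,b)$ as
$t_1=1,t_2,t_3,\dots$, and let $q_n(\omega)$ be the first maximizer of
$th(\omega)-f(t)$ among $t_1,\dots,t_n$. Then $q_n\in\mathcal{S}$. The sequence
$q_nh-f(q_n)$ starts at $h\in L^1(P)$ and increases to $f^*(h)$ by
\eqref{eq:fstar}, so monotone convergence gives ``$\geq$''.
\end{proof}

As in \cite{Birrell}, we obtain Theorem~\ref{thm:main} from a statement in which
the squared mean is replaced by a convex function $g$ of finitely many moments.
Here the generality requires no extra work, since the proof uses nothing about
$g$ except convexity.

\begin{theorem}\label{thm:general}
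Let $\eta>0$ and suppose:
\begin{enumerate}[label=\roman*.]
\item $\phi:\Omega\to\R^k$ is measurable, and is $Q$-integrable whenever
$D_f(Q,P)\leq\eta$.
\item $\psi:\Omega\to\R$ is measurable, with $E_P[\psi^-]<\infty$.
\item $g:\R^k\to\R$ is a convex function, with Legendre transform
$g^*(\nu)=\sup_z\{\nu\cdot z-g(z)\}$.
\end{enumerate}
Then
\begin{align}
J(\lambda,\beta,\nu)=g^*(\nu)+\beta+\eta\lambda
+\lambda E_P[f^*((\psi-\nu\cdot\phi-\beta)/\lambda)]
\end{align}
defines a convex function $J:(0,\infty)\times\R\times\R^k\to(-\infty,\infty]$,
and
\begin{align}\label{eq:general}
\sup_{Q:D_f(Q,P)\leq\eta}\{E_Q[\psi]-g(E_Q[\phi])\}=\inf J\,,
\end{align}
where $E_Q[\psi]$ is read as $+\infty$ if $E_Q[\psi^+]=\infty$.
\end{theorem}

\begin{proof}
Let $V$ be the left side of \eqref{eq:general}. Given $(\lambda,\beta,\nu)$,
write $h=(\psi-\nu\cdot\phi-\beta)/\lambda$. Taking $Q=P$ in (i) shows that
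$\phi$ is $P$-integrable. Hence $f^*(h)\geq h$ has a $P$-integrable negative
part, and $J$ is well defined with values in $(-\infty,\infty]$. It is convex
because $g^*(\nu)$ and
\[
\lambda f^*(h)=\sup_{t\in(a,b)}\{t(\psi-\nu\cdot\phi-\beta)-\lambda f(t)\}
\]
are suprema of affine functions of $(\lambda,\beta,\nu)$.

\medskip\noindent\emph{Proof that $V\leq\inf J$.}
Let $J(\lambda,\beta,\nu)<\infty$ and $D_f(Q,P)\leq\eta$. Lemma~\ref{lem:young}
gives $E_Q[h^+]<\infty$, hence $E_Q[\psi^+]<\infty$, and
\[
E_Q[\psi]-g(E_Q[\phi])
=\nu\cdot E_Q[\phi]-g(E_Q[\phi])+\beta+\lambda E_Q[h]
\leq J(\lambda,\beta,\nu)\,.
\]

\medskip\noindent\emph{Proof that $\inf J\leq V$.}
We may assume $V<\infty$. The choice $Q=P$ then shows that $\psi\in L^1(P)$ and
$V\in\R$. Thus $q\psi$, $q\phi$ and $f(q)$ are $P$-integrable for every
$q\in\mathcal{S}$. Fix $\varepsilon>0$. Let $C$ be the set of points $(u,w)$,
with $u=(u_1,u_2,u_3)\in\R\times\R\times\R^k$ and $w\in\R$, such that
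\begin{equation}\label{eq:C}
\begin{gathered}
u_1\geq E_P[f(q)]-\eta\,,\qquad u_2=E_P[q]-1\,,\qquad u_3=E_P[q\phi]-z\,,\\
w<E_P[q\psi]-g(z)-\varepsilon E_P[f(q)]-V
\end{gathered}
\end{equation}
for some $q\in\mathcal{S}$ and $z\in\R^k$. This set has three properties.
\begin{enumerate}[label=\alph*.]
\item \emph{$C$ is convex.} The four right sides in \eqref{eq:C} are,
respectively, convex, affine, affine and concave in $(q,z)$.

\item \emph{$C$ does not contain the origin.} If \eqref{eq:C} holds with $u=0$,
then $dQ=q\,dP$ is a probability measure (recall $a\geq0$) with
$0\leq D_f(Q,P)\leq\eta$ and $E_Q[\phi]=z$. The definition of $V$ then gives
$w<0$.

\item \emph{For each $u$ near $0$, we have $(u,w)\in C$ for all sufficiently
negative $w$.} Take the constant $q=1+u_2$ and $z=E_P[q\phi]-u_3$. For small $u$
we have $q\in(a,b)$ and $u_1\geq f(q)-\eta$, because $f$ is continuous at $1$
and $f(1)=0<\eta$.
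\end{enumerate}
These properties allow us to separate $C$ from the origin by a nonvertical
hyperplane (Lemma~\ref{lem:hyperplane} in Appendix~\ref{app:convex}). That is,
there are $\lambda_0,\beta\in\R$ and $\nu\in\R^k$ with
\begin{align}\label{eq:separation}
w\leq\lambda_0u_1+\beta u_2+\nu\cdot u_3\qquad\text{for all }(u,w)\in C\,.
\end{align}
Since $u_1$ can be increased without leaving $C$, we have $\lambda_0\geq0$. Put
$\lambda=\lambda_0+\varepsilon>0$.

Now take any $q\in\mathcal{S}$ and $z\in\R^k$, and let $u_1$ and $w$ tend to
their bounds in \eqref{eq:C}. Then \eqref{eq:separation} becomes
\begin{align*}
&E_P[q\psi]-g(z)-\varepsilon E_P[f(q)]-V\\
&\qquad\leq\lambda_0(E_P[f(q)]-\eta)+\beta(E_P[q]-1)+\nu\cdot(E_P[q\phi]-z)\,,
\end{align*}
which rearranges to
\begin{align}
\nu\cdot z-g(z)+\beta+\eta\lambda+\lambda E_P[qh-f(q)]\leq V+\varepsilon\eta\,.
\end{align}
Take the supremum over $z$ and, using Lemma~\ref{lem:simple}, over $q$. This
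gives $J(\lambda,\beta,\nu)\leq V+\varepsilon\eta$. As $\varepsilon>0$ was
arbitrary, $\inf J\leq V$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
Assume the hypotheses of Theorem~\ref{thm:main} and let $D_f(Q,P)<\infty$.
Lemma~\ref{lem:young} with $h=\pm c_\pm\phi-\nu_\pm$ gives
$E_Q[\phi^\pm]<\infty$, so $\phi\in L^1(Q)$. The function $\psi=\rho+\phi^2$
satisfies $\psi^-\leq\rho^-\in L^1(Q)$, in particular for $Q=P$, and
\[
E_Q[\rho]+\Var_Q[\phi]=E_Q[\psi]-(E_Q[\phi])^2\in(-\infty,\infty]\,.
\]
Apply Theorem~\ref{thm:general} with $k=1$ and $g(z)=z^2$, for which
$g^*(\nu)=\nu^2/4$.
\end{proof}

\begin{remark}
The argument gives three further facts.
\begin{enumerate}
\item The choice $\phi=0$, $g=0$ in Theorem~\ref{thm:general} yields
\eqref{eq:mean} for every measurable $\psi$ with $\psi^-\in L^1(P)$.

\item Theorem~\ref{thm:general} contains Theorem~2 of \cite{Birrell}, whose
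hypothesis on $\phi$ implies ours by Lemma~\ref{lem:young}. That theorem also
assumes that $g$ is $C^1$ and that $g(z)/\|z\|$, $\|\nabla g(z)\|$ and
$g^*(\nu)/\|\nu\|$ diverge at infinity. None of these conditions is needed; for
instance, $g$ may be any norm.

\item The suprema in \eqref{eq:main} and \eqref{eq:general} are unchanged if one
requires $dQ/dP\in\mathcal{S}$, since the proof that $\inf J\leq V$ uses no
other measures.
\end{enumerate}
\end{remark}

\appendix

\section{Convex Sets and Hyperplanes}\label{app:convex}

We use the separation theorem in the following form: if a nonempty convex set
$C\subset\R^d$ does not contain the origin, then some nonzero linear functional
is nonnegative on $C$ \cite[Theorem~11.3]{Rockafellar}. The set need not be open
or closed. For completeness we include the usual argument that rules out a
vertical hyperplane.

\begin{lemma}\label{lem:hyperplane}
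Let $C\subset\R^n\times\R$ be a convex set that does not contain the origin.
Suppose that, for each $u$ in a neighborhood of $0$, we have $(u,w)\in C$ for
all sufficiently negative $w$. Then there is $\gamma\in\R^n$ such that
$w\leq\gamma\cdot u$ for all $(u,w)\in C$.
\end{lemma}

\begin{proof}
Separation gives $(\gamma,\tau)\neq0$ with $\tau w\leq\gamma\cdot u$ on $C$.
Taking $u=0$ and $w\to-\infty$ shows that $\tau\geq0$. If $\tau=0$, then
$\gamma\cdot u\geq0$ for all $u$ near $0$, so $\gamma=0$, a contradiction. Hence
$\tau>0$, and we divide by it.
\end{proof}

\end{document}
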